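# Signed Random Networks with No Divergence Threshold: State-Flipping Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-flipping model, $n\ge3$ nodes give weight $\alpha$ to positive recommendations and weight $\beta$ to negative ones. Suppose that arcs are sampled independently and that the positive and negative graphs are each strongly connected over bounded time windows. Shi, Proutiere, Johansson, Baras and Johansson proved that if $\alpha\le 1/(4n)$, then almost every initial state diverges almost surely once $\beta$ exceeds a threshold. We show that a threshold exists for every $\alpha<1/n$, and that a network with alternating signs has none at $\alpha=1/n$. For $\alpha\in(0,1)$, some network has no threshold if and only if $1/\alpha$ is an algebraic integer all of whose conjugates have positive real part. That network can be taken fixed and undirected. In these examples the states tend to zero for an open dense set of $\beta\in[1/2,\infty)$. Nevertheless, on every periodic network with $\alpha\in(0,1)$, divergence fails only on a set of $\beta$ of finite measure, whose part beyond a large $x$ has measure at most $\exp(-x^c)$. The examples attain this bound up to the value of $c$.

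## 1 Introduction

### 1.1 Motivation

A signed network records which agents trust each other and which do not. Altafini [2] modeled mistrust by letting a node move toward the opposite of its neighbor's state. Shi et al. [1] studied this rule with random interactions on switching graphs. They found that small weights give almost sure convergence and that a large negative weight gives almost sure divergence. Divergence for large negative weights also appears in the survey [3].

The divergence result, Proposition 1 of [1], requires $\alpha\le 1/(4n)$. This restriction looks technical. Whatever the fixed value of $\alpha$, one expects a large enough $\beta$ to overwhelm the positive interactions. We ask how far the restriction can be relaxed, and what happens when it is dropped.

The closest earlier result concerns a different negative rule. For symmetric gossip with repelling links, the phase transition theorem of [4] excludes $\alpha=1/2$. At that weight, a positive graph containing a spanning hypercube reaches consensus in finite time, whatever the negative weight. Finite-time consensus is studied further in [5, 6].

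This argument does not transfer to state flipping. Consensus is absorbing under the repelling rule, whereas a flipped recommendation destroys it and can multiply a state by about $2\beta$. We will see that finite-time consensus then produces convergence for a topologically large set of weights and divergence for a set that is large in measure.

### 1.2 Contributions

All results concern networks that satisfy the sampling and connectivity assumptions of Proposition 1 in [1].

- The interval $[0,1/(4n)]$ can be enlarged to $[0,1/n)$ and no further. The counterexample at $\alpha=1/n$ has alternating signs (Theorem 1).
- We find all $\alpha\in(0,1)$ at which some network, of any size, has no threshold. They form a countable dense set with an arithmetic description, and fixed undirected networks realize all of them (Theorem 2).
- In these examples, the divergent weights are nowhere dense in $[1/2,\infty)$. At a dense set of weights, all states become exactly zero in finite time (Theorem 3).
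- For every periodic network and every $\alpha\in(0,1)$, we bound the measure of the non-divergent weights. The examples match the bound up to the constant in the exponent (Theorems 3 and 4).

Duarte, Durães, Graxinha and Klein [7], building on an example of Craig and Simon [8], showed for random $2\times2$ matrices that vanishing products can be dense while the Lyapunov exponent is finite almost everywhere. We borrow from that line of work the ideas of cutting a product at its singular factors and treating the growth rate as a logarithmic potential. Here the dimension is arbitrary, the matrices are prescribed by the network, and the exponent must be shown to be positive. Other borrowed ideas are credited where they are used.

### 1.3 Organization

Section 2 recalls the model. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

### Notation

The node set is $\mathcal V=\{1,\dots,n\}$, with $n\ge3$. An arc $(j,i)$ means that $i$ listens to $j$, and digraphs are simple. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\operatorname{Leb}$ denotes Lebesgue outer measure. We put $\log^\pm y=\max\{0,\pm\log y\}$ and $a=1-\alpha$. The conjugates of an algebraic number include the number itself.

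## 2 Random Network Model and Node Updates

### 2.1 Signed Graphs and Random Interactions

A deterministic sequence of signed digraphs $\mathcal G_t=(\mathcal V,\mathcal E_t)$ is given. At time $t$ a random set $E_t\subseteq\mathcal E_t$ is sampled, with positive part $E_t^+$ and negative part $E_t^-$. The attention variables $B_t$ and $D_t$ are Bernoulli with constant means $b,d\in(0,1)$. All the $E_t$, $B_t$ and $D_t$ are mutually independent.

We impose the hypotheses of Proposition 1 in [1], with their original labels.

**A1, A6.** The events $\{(j,i)\in E_t\}$, for $(j,i)\in\mathcal E_t$ and $t\ge0$, are independent. Their probabilities lie in a fixed interval $[p_*,p^*]\subset(0,1)$.

**A4, A5.** For some $K\ge1$, the positive arcs of any $K$ consecutive graphs form a strongly connected digraph, and so do the negative arcs.

A *network* is a choice of graphs and probabilities with these properties. It is *periodic* if the signed graphs and the arc probabilities are periodic in $t$, and *static* if they are constant. For a periodic network we take $K$ to be a multiple of the period.

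### 2.2 Node Updates

For an arc set $F$, define the Laplacian and the signless Laplacian by
$$
(L(F)x)_i=\sum_{(j,i)\in F}(x_i-x_j),\qquad (Q(F)x)_i=\sum_{(j,i)\in F}(x_i+x_j).
$$
The state-flipping model is
$$
s(t+1)=W_t\,s(t),\qquad W_t=I-\alpha B_tL(E_t^+)-\beta D_tQ(E_t^-).
$$
Write $\Phi_t=W_{t-1}\cdots W_0$.

**Definition 1.** For a given network, the pair $(\alpha,\beta)$ is

- *divergent* if $\mathbb P(\lim_{t\to\infty}\|s(t)\|=\infty)=1$ for Lebesgue almost every $s(0)$;
- *stable* if $\Phi_t\to0$ exponentially fast almost surely;
- *extinguishing* if almost surely $\Phi_t=0$ for all large $t$.

When $\alpha$ is fixed, we apply these terms to $\beta$. The network *has a threshold at $\alpha$* if all sufficiently large $\beta$ are divergent.

**Definition 2.** A *move* is a matrix $I-\alpha L(F^+)-\beta Q(F^-)$ with $F\subseteq\mathcal E_t$ for some $t$. It is *positive* if $F^-=\emptyset$. A *word* of length $\ell$ is a product of $\ell$ moves, and it is positive if all its moves are. A *consensus word* is a positive word of rank one.

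There are finitely many moves, and they include every $W_t$ and the identity. Positive words fix $\mathbf 1$. A consensus word therefore has the form $\mathbf 1\pi^T$ with $\pi^T\mathbf 1=1$.

## 3 Main Results

Proposition 1 of [1] says that every network has a threshold at each $\alpha\in[0,1/(4n)]$. The first theorem finds the largest interval for which this is true.

The *alternating network* uses the complete digraph, with all signs positive at even times and all signs negative at odd times. Each arc is sampled with the same probability $p\in(0,1)$.

**Theorem 1.**

(i) *Let $\alpha\ge0$. If all positive moves of a network are invertible, then the network has a threshold at $\alpha$. In particular, every network on $n$ nodes has a threshold at every $\alpha\in[0,1/n)$.*

(ii) *For all $n\ge3$ and $p,b,d\in(0,1)$, the alternating network has a consensus word and no threshold at $\alpha=1/n$.*

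For a given $n$, part (i) excludes only finitely many values of $\alpha$. The next theorem identifies the exceptional values in $(0,1)$ over all network sizes.

**Theorem 2.** *For $\alpha\in(0,1)$, the following are equivalent.*

(a) *Some network has no threshold at $\alpha$.*

(b) *The number $1/\alpha$ is an algebraic integer, and all its conjugates have positive real part.*

(c) *There is a signed complete undirected graph, satisfying A4 and A5, on which every static network has a consensus word and no threshold at $\alpha$.*

In (c), an undirected edge stands for two opposite arcs of the same sign. They are sampled independently, as A6 requires.

**Remark 1.** Every network has a threshold at $\alpha=2/3$, at $\alpha=(\sqrt5-1)/2$, and at every transcendental $\alpha$. Some network has none at each of $\alpha=1/2,1/3,\dots$ and at $\alpha=(3-\sqrt5)/2$. The exceptional values are dense in $(0,1)$, because (b) holds whenever $1/\alpha=j-m\sqrt2>1$ with $j,m$ positive integers.

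**Remark 2.** Small static examples exist. Place four camps of sizes $1,m,m,1$ on a line, with $m\ge2$. Make edges positive within a camp and between adjacent camps, and negative otherwise. Take $\alpha=1/m$.

The second camp can average itself in one move. The first and third camps can then copy this average, and the fourth can copy it from the third. This is a consensus word, so Theorem 3 applies. For $m=2$ the network has six nodes.

In all these examples the threshold fails in a strong sense.

**Theorem 3.** *Let $\alpha\in(0,1)$, and consider a periodic network that has a consensus word at $\alpha$.*

(i) *There is a dense set of extinguishing $\beta\in[1/2,\infty)$ such that each pair $(\alpha,\beta)$ has a neighborhood in the plane consisting of stable pairs. Hence the stable weights contain an open dense subset of $[1/2,\infty)$, and the divergent weights are nowhere dense there.*

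(ii) *There is $c_1>0$ such that, for all large $x$,*
$$
\operatorname{Leb}\{\beta\ge x:\ \beta\text{ is stable}\}\ \ge\ \exp(-x^{c_1}).
$$

**Remark 3.** The effect is felt at nearby values of $\alpha$. By (i), the least threshold of the alternating network tends to infinity as $\alpha\uparrow1/n$.

The last theorem shows what remains of the divergence result when the restriction on $\alpha$ is dropped.

**Theorem 4.** *For every $\alpha\in(0,1)$ and every periodic network, there is $c_2>0$ such that, for all large $x$,*
$$
\operatorname{Leb}\{\beta\ge x:\ \beta\text{ is not divergent}\}\ \le\ \exp(-x^{c_2}).
$$
*In particular, all $\beta>0$ outside a set of finite measure are divergent.*

The constants $c_1$ and $c_2$ depend on $\alpha$ and on the network. Under the hypotheses of Theorem 3, both theorems apply. A weight chosen uniformly from a long interval then diverges with probability close to one. Yet every divergent weight in $[1/2,\infty)$ is a limit of weights at which all states vanish in finite time.

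## 4 Proofs

### 4.1 Supporting Lemmas

Every move has norm at most $\Gamma=1+2n(\alpha+\beta)$. For each $F\subseteq\mathcal E_t$,
$$
\mathbb P(E_t=F,\ B_t=D_t=1)\ \ge\ \rho_0:=bd\,\min\{p_*,1-p^*\}^{n^2}.
$$
In a periodic network, $K$ consecutive slots therefore execute any prescribed move, together with $K-1$ identities, with probability at least $\rho:=\rho_0^K$.

For a negative arc $(j,i)$, the move that uses only this arc is
$$
R=I-\beta e_if^T,\qquad f=e_i+e_j .
$$
It satisfies $\det R=1-\beta$ and $R\mathbf 1=\mathbf 1-2\beta e_i$.

For a positive arc $(l,k)$, let $P_{kl}$ be the move that uses only this arc. It replaces $x_k$ by $ax_k+\alpha x_l$.

**Lemma 1.** *If $\liminf_t t^{-1}\log\|\Phi_t\|>0$ almost surely, then $(\alpha,\beta)$ is divergent.*

*Proof.* Fix a sample path with this property, and let $x$ be uniform on $[-c,c]^n$. Some entry of $\Phi_t$ has modulus at least $\|\Phi_t\|/n$. Conditioning on all coordinates of $x$ except the one that multiplies this entry shows that $\|\Phi_tx\|\le\|\Phi_t\|/t^2$ has probability at most $n/(ct^2)$.

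By the Borel–Cantelli lemma, $\|\Phi_tx\|\to\infty$ for almost every $x$ in the cube. Since $c$ is arbitrary, Fubini's theorem gives the claim. ∎

**Lemma 2.** *In a periodic network, suppose that a word $Z$ of length $\ell$ satisfies*
$$
\|Z\|<\exp\big(-\ell K\rho^{-\ell}\log\Gamma\big). \tag{1}
$$
*Then $(\alpha,\beta)$ is stable. If $Z=0$, then it is extinguishing.*

*Proof.* Divide time into blocks of $\ell K$ slots. The block products are i.i.d., and each equals $Z$ with probability at least $\rho^\ell$. If $Z=0$, such a block almost surely occurs. Otherwise $\log\|Z\|<0$, and the strong law gives
$$
\limsup_{k\to\infty}k^{-1}\log\|\Phi_{k\ell K}\|\le\rho^\ell\log\|Z\|+\ell K\log\Gamma<0 .
$$
Within a block, the norm grows by at most the factor $\Gamma^{\ell K}$. ∎

**Lemma 3.** *Let $\alpha\in(0,1)$, and let $C=\mathbf 1\pi^T$ be a consensus word of a periodic network. Fix a negative arc $(j,i)$. For a positive word $g$, put $\xi(g)=\pi^Tge_i$. Then*
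$$
CgRC=\big(1-2\beta\,\xi(g)\big)C, \tag{2}
$$
*and the closure of the set of values $\xi(g)$ contains $[0,1]$. Consequently, $Z=0$ for some word $Z$ at a dense set of $\beta\in[1/2,\infty)$, and the network has no threshold at $\alpha$.*

*Proof.* Identity (2) follows from $R\mathbf 1=\mathbf 1-2\beta e_i$ and $\pi^Tg\mathbf 1=1$.

Let $\mathcal X$ be the closure of $\{ge_i:g\text{ a positive word}\}$. It is invariant under each $P_{kl}$. It is also invariant under $\lim_mP_{kl}^m$, which copies $x_l$ into $x_k$.

Fix $\xi\in[0,1]$. Suppose that $\mathcal X$ contains a vector whose entries take exactly two values $u<u'$, with $u\le\xi\le u'$. The vector $e_i$ is one such vector.

Since $n\ge3$, one of the two values is held by at least two nodes. By A4, a positive arc enters this set of nodes from outside. The move along that arc creates a third value and keeps both old ones. The new value divides $[u,u']$ into parts of relative lengths $\alpha$ and $a$.

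Choose a part that contains $\xi$. We remove the value that is not an endpoint of this part, one node at a time, by copying along a positive arc that enters the set of nodes holding it. Such an arc exists by A4, and copying in this way preserves the other two values.

We obtain a two-valued vector in $\mathcal X$ whose interval contains $\xi$ and is shorter by a factor of at most $\max\{\alpha,a\}<1$. Iteration gives $\xi\mathbf 1\in\mathcal X$. Hence $\xi=\pi^T(\xi\mathbf 1)$ is a limit of values $\xi(g)$.

The word (2) vanishes at $\beta=1/(2\xi(g))$ whenever $\xi(g)>0$. These weights are dense in $[1/2,\infty)$, and they are extinguishing by Lemma 2. ∎

The next two lemmas construct consensus words. The first uses lattice points in an invariant convex body, in the spirit of Lind's realization of Perron numbers [10].

**Lemma 4.** *Let $\lambda$ be a real algebraic integer all of whose conjugates have positive real part. Then there are a digraph on some number $m$ of nodes, with Laplacian $L_0$, and a vector $v\in\mathbb Z[\lambda]^m$, such that $L_0v=\lambda v$ and $v_1=1$.*

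*Proof.* Give $\mathbb Q(\lambda)\otimes\mathbb R$ the norm $|u|_*=\max_\sigma|\sigma(u)|$, where $\sigma$ runs over the complex embeddings. The ring $\mathbb Z[\lambda]$ is a full lattice in this space. Let $\delta$ be its covering radius.

By hypothesis, there is an integer $k\ge1$ with $\kappa:=\max_\sigma|1-\sigma(\lambda)/k|<1$. Choose $R_0\ge1$ with $\kappa R_0+k\delta\le R_0$, and let
$$
\mathcal U=\{u\in\mathbb Z[\lambda]:|u|_*\le R_0\}.
$$
This set is finite and contains $1$.

For $u\in\mathcal U$, put $y=(1-\lambda/k)u$, so that $|y|_*\le\kappa R_0$. Choose lattice points $u_1,\dots,u_{k-1}$ within $\delta$ of $y$, and set
$$
u_k=(k-\lambda)u-u_1-\dots-u_{k-1}.
$$
This is a lattice point within $(k-1)\delta$ of $y$. Thus all the $u_l$ belong to $\mathcal U$, and $\sum_{l=1}^k(u-u_l)=\lambda u$.

Create $k+1$ nodes with label $u$ for each $u\in\mathcal U$. Let every node with label $u$ listen to $k$ distinct other nodes, with labels $u_1,\dots,u_k$. There are enough copies to do this. The vector of labels is an eigenvector for $\lambda$. Number the nodes so that the first has label $1$. ∎

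**Lemma 5.** *Suppose that $\alpha\in(0,1)$ satisfies condition (b) of Theorem 2. There is $N_0$ with the following property. For $N\ge N_0$, on the complete positive digraph with nodes $0,1,\dots,N$, some positive word maps every $x$ to $x_0\mathbf 1$.*

*Proof.* Let $\lambda=1/\alpha$ have degree $\nu$, and take $m,L_0,v$ from Lemma 4. Dividing the monic equation of $\lambda$ by $\lambda^{\nu-1}$ shows that $\lambda\in\mathbb Z[\alpha]$. Thus $\alpha$ is a unit of $\mathbb Z[\alpha]$, and $\mathbb Z[\lambda]\subseteq\mathbb Z[\alpha]$.

Choose an integer $k$ such that every conjugate of $\theta=1-k\alpha$ has negative real part. The minimal polynomial of $\theta$ is then a product of real linear and quadratic factors with positive coefficients. Hence
$$
c_0+c_1\theta+\dots+c_\nu\theta^\nu=0 \tag{3}
$$
for some positive integers $c_0,\dots,c_\nu$. Put $N_0=\max\{k+1,\ \nu(m-1)+m\}$.

We use only moves in which node $0$ listens to nobody. They act linearly on the differences $y_i=x_i-x_0$, for $1\le i\le N$. Let $\mathcal S$ be the semigroup of all nonzero real multiples of the $N\times N$ matrices induced by words in these moves. It suffices to prove that $0\in\mathcal S$.

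Write $\Delta_i(c)$ for multiplication of $y_i$ by $c$. For $\mathbf u=(u_j)_{j\ne i}$, write $A_i(\mathbf u)$ for the operation $y_i\leftarrow y_i+\sum_{j\ne i}u_jy_j$.

*Claim. The semigroup $\mathcal S$ contains $A_i(\mathbf u)$ for all $\mathbf u\in\mathbb Z[\alpha]^{N-1}$.*

First note that if $c\ne0$ and $\Delta_l(c)\in\mathcal S$ for every $l$, then
$$
\Delta_i(c^{-1})=c^{-1}\prod_{l\ne i}\Delta_l(c)\in\mathcal S. \tag{4}
$$
Letting $i$ listen to node $0$ gives $\Delta_i(a)$, so $\Delta_i(a^{-1})\in\mathcal S$ as well. Applying $\Delta_i(a^{-1})$ and then letting $i$ listen to $j$ gives $y_i\leftarrow y_i+\alpha y_j$.

Conjugating by powers of $\Delta_i(a)$ and taking products, we obtain $A_i(\mathbf u)\in\mathcal S$ whenever the entries of $\mathbf u$ lie in
$$
\Omega=\Big\{\sum_{s\ge0}n_s\,\alpha a^s:\ n_s\in\mathbb Z_{\ge0},\text{ finitely many nonzero}\Big\}.
$$
Moreover, $\Omega-\Omega=\alpha\mathbb Z[a]=\mathbb Z[\alpha]$.

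To obtain subtraction, let $H$ be a move in which $i$ listens to $k$ nodes other than $0$. It multiplies $y_i$ by $\theta$ and adds $\alpha$ times the sum of those $k$ coordinates. Thus $HA_i(\mathbf u)=A_i(\theta\mathbf u)H$. For $\mathbf u,\mathbf u'\in\Omega^{N-1}$, relation (3) gives
$$
A_i\big(\mathbf u+(c_0-1)\mathbf u'\big)\,H\,A_i(c_1\mathbf u')\,H\cdots H\,A_i(c_\nu\mathbf u')=A_i(\mathbf u-\mathbf u')\,H^\nu .
$$
The left side belongs to $\mathcal S$. Also, $H^\nu=A_i(\mathbf w)\Delta_i(\theta^\nu)$ for some $\mathbf w\in\mathbb Z[\alpha]^{N-1}$. It follows that
$$
A_i(\mathbf u)\Delta_i(\theta^\nu)\in\mathcal S\qquad\text{for all }i\text{ and all }\mathbf u\in\mathbb Z[\alpha]^{N-1}.
$$
Taking $\mathbf u=0$ and using (4) gives $\Delta_i(\theta^{-\nu})\in\mathcal S$. This proves the claim.

We may therefore add $\mathbb Z[\alpha]$-multiples of one row to another, or of one column to another, without leaving $\mathcal S$.

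For an ordered set $J=(J_1,\dots,J_m)$ of coordinates, let $S_J$ act as $I-\alpha L_0$ on $J$ and as the identity elsewhere. This matrix is induced by a move, so it lies in $\mathcal S$. It annihilates the vector $v$ placed on $J$.

We now reduce a matrix $X\in\mathcal S$ to zero in three steps, starting from $X=I$. Its entries stay in $\mathbb Z[\alpha]$ throughout.

*Step 1: columns.* Suppose that $X$ has at least $m$ nonzero columns, and let $J$ index $m$ of them. In $XS_J$, the columns indexed by $J$ satisfy a linear relation with coefficients $v_1=1,v_2,\dots,v_m$. Column additions therefore make column $J_1$ zero. Columns outside $J$ are unchanged. Repeating this leaves at most $m-1$ nonzero columns.

*Step 2: rows.* The rows now lie in a rational vector space of dimension at most $\nu(m-1)$. Express them in a basis, clear denominators, and apply the Euclidean algorithm to one coordinate at a time. This uses only integer row additions and leaves at most $\nu(m-1)$ nonzero rows. By the choice of $N_0$, at least $m$ rows are zero. Let $J$ index $m$ of them.

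*Step 3: erasure.* Let $i$ index a nonzero row. Add $v_l$ times row $i$ to row $J_l$, for each $l$. Since $v_1=1$, subtracting row $J_1$ from row $i$ makes row $i$ zero. Multiplying on the left by $S_J$ then makes the rows in $J$ zero again. Repeating this for each nonzero row gives $X=0$. ∎

The last lemma is used for Theorem 4. Its middle step parallels the passage to the transitive closure in [11].

**Lemma 6.** *Let $\alpha\in(0,1)$. The positive words of a network are Zariski dense in the affine space $\mathcal A=\{g\in\mathbb R^{n\times n}:g\mathbf 1=\mathbf 1\}$.*

*Proof.* Their Zariski closure $\mathcal Z$ is a semigroup. Let $P_{kl}(u)$ denote the operation $x_k\leftarrow(1-u)x_k+ux_l$. For a positive arc $(l,k)$, the powers $P_{kl}^m=P_{kl}(1-a^m)$ are distinct. Hence $\mathcal Z$ contains the whole line $P_{kl}(\cdot)$.

Suppose that $j,l,k$ are distinct and that $\mathcal Z$ contains the lines $P_{lj}(\cdot)$ and $P_{kl}(\cdot)$. For $t\ne1$, apply $P_{lj}(t)$, then $P_{kl}(u)$, and then $P_{lj}(t)^{-1}=P_{lj}(t/(t-1))$. The net effect is
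$$
x_k\leftarrow(1-u)x_k+u\big((1-t)x_l+tx_j\big).
$$
Letting $t\to1$ gives $P_{kj}(u)\in\mathcal Z$. By A4, $\mathcal Z$ thus contains these lines for all pairs of nodes.

Composing the $P_{kj}(u_j)$ over $j\ne k$ gives a generic update $x_k\leftarrow\sum_jc_jx_j$ with $\sum_jc_j=1$. So all such updates lie in $\mathcal Z$.

Finally, let $g\in\mathcal A$ have nonzero leading principal minors. Then $g$ is a product of $n$ such updates. Indeed, $(gx)_k$ is a linear function of $(gx)_1,\dots,(gx)_{k-1},x_k,\dots,x_n$, and taking $x=\mathbf 1$ shows that its coefficients sum to one. These matrices $g$ are dense in $\mathcal A$. ∎

### 4.2 Proof of Theorem 1

(i) The determinant of a move is a polynomial in $\beta$. Its value at $\beta=0$ is the determinant of a positive move, so the polynomial is nonzero. There are finitely many moves. Hence there are $c\in(0,1]$ and $\beta_0\ge2$ such that $|\det W_t|\ge c$ for all $t$ whenever $\beta\ge\beta_0$.

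Divide time into windows of $K$ slots. By A5, each window contains a slot with a negative arc. With probability at least $\rho_0$, independently across windows, the move in that slot uses only this arc and has determinant $1-\beta$. The strong law gives
$$
\liminf_{t\to\infty}t^{-1}\log|\det\Phi_t|\ \ge\ \log c+\frac{\rho_0}{K}\log(\beta-1)\qquad\text{almost surely}.
$$
This is positive for large $\beta$. Since $\|\Phi_t\|\ge|\det\Phi_t|^{1/n}$, Lemma 1 applies.

It remains to see that positive moves are invertible for $\alpha<1/n$. This follows from the known fact that the real eigenvalues of a digraph Laplacian are at most $n$; see [9]. We recall the argument.

If $L'$ is the Laplacian of the complementary digraph, then $L+L'=nI-\mathbf 1\mathbf 1^T$. Both matrices act on the quotient by $\mathbb R\mathbf 1$, where $L'=nI-L$. For a nonzero real eigenvalue $\lambda$ of $L$, the number $n-\lambda$ is therefore an eigenvalue of $L'$. It is nonnegative by Gershgorin's theorem.

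(ii) The alternating network is periodic and satisfies A4 and A5 with $K=2$. At $\alpha=1/n$, the positive move that uses all arcs is $\mathbf 1\mathbf 1^T/n$. This is a consensus word, and Lemma 3 applies. ∎

### 4.3 Proof of Theorem 2

Clearly (c) implies (a).

Assume (a). By Theorem 1(i), some positive move is singular, so $1/\alpha$ is an eigenvalue of a Laplacian $L$. Since $L$ is an integer matrix, $1/\alpha$ is an algebraic integer, and all its conjugates are nonzero eigenvalues of $L$. Each lies in a Gershgorin disc $|z-L_{ii}|\le L_{ii}$, and so has positive real part. This is (b).

Assume (b), and take $N_0$ from Lemma 5. Form four camps $\mathcal V_1,\dots,\mathcal V_4$, each of size $N_0$. Join two nodes positively if their camp indices differ by at most one, and negatively otherwise.

The positive graph is connected. The negative graph is connected too, since it joins the camps along the path $\mathcal V_3,\mathcal V_1,\mathcal V_4,\mathcal V_2$. Thus A4 and A5 hold.

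Each set $\mathcal V_i\cup\mathcal V_{i+1}$ is a positive clique to which Lemma 5 applies, with any of its nodes as node $0$. Use the lemma to copy the state of a node of $\mathcal V_2$ onto $\mathcal V_1\cup\mathcal V_2$, and then onto $\mathcal V_2\cup\mathcal V_3$. Finally, copy the state of a node of $\mathcal V_3$ onto $\mathcal V_3\cup\mathcal V_4$.

The result is a consensus word. It does not depend on the sampling probabilities, and Lemma 3 gives (c). ∎

### 4.4 Proof of Theorem 3

(i) Lemma 3 gives a dense set of $\beta\in[1/2,\infty)$ at which some word $Z$ vanishes. These weights are extinguishing. Keep the arc sets that define $Z$ fixed, and vary the two weights. Both sides of (1) are continuous, so (1) holds in a neighborhood of $(\alpha,\beta)$. Lemma 2 gives stability there.

(ii) In the notation of Lemma 3, choose a positive word $g_0$ with $\xi_0:=\xi(g_0)>0$. Let $P$ be a move in which node $i$ listens to a single positive neighbor. Then $Pe_i=ae_i$. By (2),
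$$
Z_k:=Cg_0P^kRC=(1-\beta/\beta_k)\,C,\qquad \beta_k=\frac{a^{-k}}{2\xi_0}.
$$
The length of $Z_k$ is $\ell_k=k+O(1)=O(\log\beta_k)$. For $|\beta-\beta_k|\le1$ we also have $\log\Gamma=O(\log\beta_k)$. Hence there is $c>0$ such that, for all large $k$ and all such $\beta$,
$$
\ell_kK\rho^{-\ell_k}\log\Gamma\le\beta_k^{\,c},\qquad \|Z_k\|\le|\beta-\beta_k|.
$$
By Lemma 2, every $\beta$ with $|\beta-\beta_k|<\exp(-\beta_k^{\,c})$ is stable.

Given a large $x$, choose $k$ with $x+1\le\beta_k\le(x+1)/a$. The stable interval around $\beta_k$ lies in $[x,\infty)$ and has length at least $\exp(-x^{c+1})$. ∎

### 4.5 Proof of Theorem 4

If all positive moves are invertible, Theorem 1(i) applies. Otherwise $\lambda=1/\alpha$ is an algebraic integer, which we assume from now on. We express the growth rate through random polynomials in $\beta$, and then show that few weights lie very close to their roots.

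*Step 1: cutting the product.* Let $r\ge1$ be the least rank of a positive word. Let $C$ be a positive word of rank $r$ and length $\ell\ge1$.

Write $C=UV$, where $U$ is $n\times r$, $V$ is $r\times n$, and both have entries in $\mathbb Q(\lambda)$. Since $C\mathbf 1=\mathbf 1$, we can choose $Ue_1=\mathbf 1$, and then $V\mathbf 1=e_1$. Let $U^+$ be a left inverse of $U$.

Regard a word $g$ as a matrix polynomial in $\beta$, and define
$$
p_g(\beta)=\det(VgU).
$$
The matrix $Cg(0)C$ is a positive word, so its rank is $r$. Hence $p_g(0)\ne0$.

Divide time into blocks of $\ell K$ slots, and fix one sequence of samples that executes $C$ in a block. Call a block *marked* if this sequence occurs in it. Let $\tau_k$ be the end of the $k$th marked block, with $\tau_0=0$, and put $T_k=\tau_k-\tau_{k-1}$. Let $g_k$ be the product over the unmarked blocks between $\tau_{k-1}$ and $\tau_k$.

The pairs $(g_k,T_k)$ are i.i.d., and $T_1$ has an exponential tail. Since $\Phi_{\tau_k}=Cg_k\cdots Cg_1$,
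$$
\det(U^+\Phi_{\tau_k}U)=\prod_{l=1}^kp_{g_l}(\beta). \tag{5}
$$

*Step 2: $p_{g_1}$ is nonconstant with positive probability.* Fix a negative arc $(j,i)$ and its move $R=I-\beta e_if^T$. For positive words $g$ and $h$, the coefficient of $-\beta$ in $p_{gRh}$ is
$$
\Psi(g,h)=f^ThU\,\operatorname{adj}(VghU)\,Vge_i .
$$
We show that this polynomial in $(g,h)$ is not identically zero on $\mathcal A\times\mathcal A$.

Choose an $n\times r$ matrix $Y$ and an $r\times n$ matrix $X$ with
$$
XY=I,\qquad Ye_1=\mathbf 1,\qquad f^TYXe_i\ne0 .
$$
For $r=1$, take $Y=\mathbf 1$ and $X=e_i^T$. For $r\ge2$, take any $Y$ of full column rank whose first two columns are $\mathbf 1$ and $e_i$, and any left inverse $X$. Then $YXe_i=e_i$.

Let $V^+$ be a right inverse of $V$ with $V^+e_1=\mathbf 1$. The matrices $g=V^+X$ and $h=YU^+$ lie in $\mathcal A$, and $\Psi(g,h)=f^TYXe_i\ne0$.

By Lemma 6, $\Psi(g,h)\ne0$ also for some positive words $g$ and $h$. With positive probability the process begins by executing $gRh$, padded with identities to fill whole blocks, followed by a marked block. On this event, the nonconstant polynomial $p_{gRh}$ equals $p_{g_1}\cdots p_{g_k}$ for some $k$. Therefore some fixed nonconstant polynomial occurs as $p_{g_1}$ with probability $\eta>0$. Let $z_0$ be one of its complex roots.

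*Step 3: bounds on the coefficients.* Write $p=p_{g_1}$ and $T=T_1$, so that $\deg p\le rT$. Choose a positive integer $q$ such that $qU$ and $qV$ have entries in $\mathbb Z[\lambda]$. Each move, multiplied by $\lambda$, has entries in $\mathbb Z[\lambda][\beta]$. Thus
$$
q^{2r}\lambda^{rT}p\in\mathbb Z[\lambda][\beta].
$$
There are finitely many moves. So, under every embedding of $\mathbb Q(\lambda)$, the coefficients of this polynomial are bounded by a constant to the power $T$.

The product of the conjugates of a nonzero algebraic integer has modulus at least one. Hence there is a constant $\Lambda>1$ such that every nonzero coefficient of $p$ has modulus in $[\Lambda^{-T},\Lambda^T]$. By Cauchy's bound, every root $z$ of $p$ satisfies
$$
|z|\le1+\Lambda^{2T}. \tag{6}
$$

Let $\mu$ be the expected counting measure of the roots of $p$, with multiplicity, and put
$$
u(\beta)=\int\log^-|\beta-z|\,d\mu(z).
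$$
The upper bound on the coefficients shows that $\log^+|p(\beta)|$ is integrable. When $u(\beta)$ is finite, factoring $p$ shows that $\log^-|p(\beta)|$ is integrable too, and that
$$
\mathbb E\log|p(\beta)|\ \ge\ -\mathbb E[T]\log\Lambda+\eta\log^+|\beta-z_0|-u(\beta).
$$
So there is $x_0$ such that
$$
\mathbb E\log|p(\beta)|\ge1\qquad\text{whenever }\beta\ge x_0\text{ and }u(\beta)\le1. \tag{7}
$$

*Step 4: the weights in (7) are divergent.* The left side of (5) has modulus at most $(\|U^+\|\,\|U\|\,\|\Phi_{\tau_k}\|)^r$. By (7) and the strong law,
$$
\liminf_{k\to\infty}k^{-1}\log\|\Phi_{\tau_k}\|\ge1/r\qquad\text{almost surely}.
$$
For $\tau_{k-1}\le t<\tau_k$ we have $\|\Phi_t\|\ge\Gamma^{-T_k}\|\Phi_{\tau_k}\|$. Also, $T_k/k\to0$ and $\tau_k/k\to\mathbb E[T]$ almost surely. Lemma 1 now gives divergence.

*Step 5: the remaining weights have small measure.* Let $\mu_x$ be the restriction of $\mu$ to $\{|z|>x-1\}$, and let $m_x$ be its mass. By (6) and the exponential tail of $T$, there is $c>0$ such that, for large $x$,
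$$
m_x\le r\,\mathbb E\big[T;\ \Lambda^{2T}>x-2\big]\le x^{-c}.
$$
For $\beta\ge x$, only $\mu_x$ contributes to $u(\beta)$. If $m_x=0$, then $u$ vanishes on $[x,\infty)$ and we are done. Otherwise, Jensen's inequality gives
$$
e^{u(\beta)/(2m_x)}-1\ \le\ \frac1{m_x}\int\Big(\max\{1,|\beta-z|^{-1/2}\}-1\Big)\,d\mu_x(z),\qquad\beta\ge x.
$$
For each $z$, the integral of the bracket over $\beta\in\mathbb R$ is at most $\int_{-1}^1(|y|^{-1/2}-1)\,dy=2$. By Markov's inequality,
$$
\operatorname{Leb}\{\beta\ge x:u(\beta)>1\}\ \le\ \frac{2}{\exp(x^{c}/2)-1}\ \le\ \exp(-x^{c/2})
$$
for large $x$. Together with Step 4, this proves the theorem. ∎

## 5 Conclusions

The restriction on the positive weight in the divergence result of [1] is necessary up to a factor of four. On $n$ nodes, a threshold is guaranteed for $\alpha<1/n$ and can fail at $\alpha=1/n$. Over all network sizes, failure at $\alpha\in(0,1)$ occurs exactly when $1/\alpha$ is an algebraic integer whose conjugates have positive real part. In the examples, stable negative weights are dense in $[1/2,\infty)$ and have finite total measure.

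Two questions remain open. If a given periodic network has a singular positive move but no consensus word, Theorem 4 applies, but we have not decided whether the network has a threshold. We have also not determined the least number of nodes on which a given exceptional $\alpha$ can cause failure.
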